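# Beating the Oracle in Federated Meta-Learning: The Critical Dimension of the Majority Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated meta-learning, $L$ sites estimate $d$-dimensional parameters, and an unknown set of at least $k>L/2$ sites shares the prevailing one. The natural benchmark is an oracle that knows this set. We ask when not knowing it costs nothing, with no separation assumption on the other sites. For Gaussian site estimates with identity covariance, the answer is a sharp threshold. Under the majority rule, the minimax risk is exactly equal to the oracle's when $d\ge(4+o(1))L\log L$. It is strictly larger when $d\le(4-o(1))L\log L$, and there we determine its leading constant. If the majority has a fixed proportional margin, the critical dimension is of order $\log\binom Lk$. For an unknown common covariance of sufficiently large effective rank, we construct an estimator whose risk is below that of pooling $k$ known prevailing sites at every parameter configuration. We also obtain confidence balls of oracle radius, and intervals of oracle length with nearly nominal average coverage.

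**Keywords:** Majority Rule; Post-selection Inference; Stein Phenomenon; Mean-shift Contamination; Exact Minimax Risk.

## 1. Introduction

Hospitals that fit the same model to their own patients can gain precision by pooling, provided that they are estimating the same thing. Guo, Li, Han and Cai (2023) studied the situation in which only most of them are. More than half of the site parameters coincide, and the rest are arbitrary. The common value is the *prevailing model*, and the sites sharing it form the *prevailing set*.

Their benchmark is an oracle that pools exactly the prevailing set. Their procedure, RIFL, is shown to match it when the majority is as small as possible and every other site is well separated (their Theorem 3). Some such condition appears unavoidable. Sites that differ slightly from the majority cannot be identified, and uncertain selection typically damages worst-case performance (Leeb and Pötscher, 2005). For a scalar parameter, the minimax squared error exceeds the oracle's by a factor of order $L\log L$ (Kotekal and Gao, 2024).

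The federated problem, however, compares sites through a whole parameter vector. This suggests a question: *is there a dimension beyond which not knowing the prevailing set costs nothing at all?*

We show that there is, and we locate it. Under the majority rule it is $(4+o(1))L\log L$. Under the 80% rule discussed by Guo et al. it is of order $L$, and when at most one site may deviate it is of order $\log L$. Above these dimensions, the minimax risks with and without knowledge of the prevailing set are equal, with no remainder term.

The reason is that selection uncertainty can pay for itself. If several majorities are compatible with the data, averaging them reduces the variance in all $d$ coordinates. The bias that can escape detection grows more slowly with $d$. If only one majority is compatible, a small Stein correction pays for the rare event that it is the wrong one.

### 1.1 Related literature

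Guo (2023) and Guo et al. (2023) obtain valid inference under the majority rule by enlarging confidence sets to account for selection. In robust statistics, our model is known as mean-shift contamination. Kotekal and Gao (2024) found the scalar minimax rate, Diakonikolas et al. (2025) studied efficient multivariate estimation, and Wang, Chai and Gao (2026) found the optimal order of adaptive scalar intervals. Diakonikolas et al. (2026) treat high-dimensional confidence sets under Huber contamination. These results concern rates. We determine the risk exactly above the threshold, and our leading constant under the majority rule appears to be new even for $d=1$.

The closest precedents for the mechanism are Green and Strawderman (1991), who shrink an unbiased estimator toward a possibly biased one, and Blanchard, Fermanian and Marienwald (2024), who use tests to borrow from neighbouring means in high effective dimension. Both start from an estimator known to be unbiased for the target. Here no site is known to be unbiased, and one estimator must outperform each of $\binom Lk$ oracles on that oracle's own model.

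Several ingredients are borrowed. Tournaments appear in Birgé (2006) and Lugosi and Mendelson (2019). Screening followed by optimization over a convex hull is used by Lecué and Mendelson (2009). Our reduction to two candidates adapts the pigeonhole argument of Steinhardt, Charikar and Valiant (2018). The quantity $D_*$ in Theorem 4 is the exact-recovery threshold of Ndaoud (2022) for a two-component Gaussian mixture, and our vote uses his idea of removing each observation's correlation with itself.

### 1.2 Paper organization and notations

Section 2 formulates the problem, Section 3 gives the estimator, and Section 4 states the theory. Section 5 discusses limitations. Supporting lemmas and proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm. For a nonempty $S\subset[L]$, the vector $u_S\in\mathbb R^L$ has entries $1/|S|$ on $S$ and zero elsewhere. Averages over $S$ are written $\bar X_S,\bar\theta_S$, without a subscript when $S=[L]$. A $k$-set is a subset of $[L]$ of size $k$. The constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

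## 2. Formulation and the Cost of Site Selection

### 2.1 Model assumptions and the oracle benchmark

The sites report independent estimates
$$X_l\sim N(\theta_l,\Sigma),\qquad 1\le l\le L,$$
in $\mathbb R^d$. This is the Gaussian version of the parametric setting of Guo et al., with equal sample sizes and a common covariance $\Sigma\neq0$. Put $\tau=\operatorname{tr}\Sigma$, and let $r=\tau/\|\Sigma\|$ be the effective rank. Fix an integer $k$ with $L/2<k<L$, and put $m=L-k$.

**Assumption 1.** *There is a $\theta^*$ such that $V^*=\{l:\theta_l=\theta^*\}$ has at least $k$ elements.*

The majority rule is the case $k=\lfloor L/2\rfloor+1$. The oracle estimator $\bar X_{V^*}$ has risk $\tau/|V^*|$, so its worst-case risk is $\tau/k$. For $\Sigma=I_d$, define
$$R(d,L,k)=\inf_{\hat\theta}\ \sup\ \mathbf E\|\hat\theta-\theta^*\|^2,$$
where the supremum is over all configurations satisfying Assumption 1.

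Always $R(d,L,k)\ge d/k$. To see this, fix a $k$-set $V$ and set the parameters outside it to zero. The problem becomes that of estimating a normal mean from $k$ observations, for which the sample mean is minimax. Our question is when equality holds.

### 2.2 Challenge for pairwise voting

**Example 1.** Let $\Sigma=I_d$, and let $m$ sites have parameter $\theta^*+\vartheta$. Pooling all sites has risk $d/L+(m/L)^2\|\vartheta\|^2$. This is at most $d/k$ exactly when $\|\vartheta\|^2\le dL/(km)$. A test comparing two individual sites needs $\|\vartheta\|^2$ of order $\sqrt d$ to detect the shift. When $m$ is proportional to $L$, the harmless range and the pairwise detectable range therefore meet only when $d$ is of order $L^2$. This motivates comparing groups of sites.

## 3. Overlap-Validated Aggregation

Any two $k$-sets overlap, and the mean over their overlap is independent of the difference between their means. The overlap can therefore serve as a validation sample. Fix a tolerance $0<\epsilon\le1/20$.

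**Step 1: screening.** Let $\operatorname{diam}(S)=\max_{l,l'\in S}\|X_l-X_{l'}\|$. Let $\mathcal S$ be the family of $k$-sets whose diameter is at most twice the smallest diameter of a $k$-set.

**Step 2: validation.** Define
$$G(S,S')=\|\bar X_S-\bar X_{S\cap S'}\|^2-\|\bar X_{S'}-\bar X_{S\cap S'}\|^2 .$$
Say that $S'$ *defeats* $S$ if $G(S,S')>\epsilon\|\bar X_S-\bar X_{S'}\|^2$. Let $\mathcal P$ contain the members of $\mathcal S$ that no member of $\mathcal S$ defeats. If there are none, take $\mathcal P=\mathcal S$.

**Step 3: aggregation.** Let $w$ be the point of smallest norm in the convex hull of $\{u_S:S\in\mathcal P\}$, and put $\hat\theta_0=\sum_l w_lX_l$.

**Step 4: Stein correction.** With $\eta=\epsilon/L^4$ and $s=\operatorname{diam}(S)$, define
$$Y_S=\bar X_S+\eta\sum_{l\notin S}\frac{s^2\,(X_l-\bar X_S)}{s^2+\|X_l-\bar X_S\|^2}.\tag{1}$$
Set $\hat\theta=Y_S$ if $\mathcal P=\{S\}$, and $\hat\theta=\hat\theta_0$ otherwise.

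The procedure uses only the site estimates and needs no information about $\Sigma$.

## 4. Theoretical Results

### 4.1 Oracle performance without separation

**Theorem 1.** *Suppose that $r\ge C\epsilon^{-2}m\log(L/\epsilon)$. For every configuration satisfying Assumption 1,*
$$\mathbf E\|\hat\theta-\theta^*\|^2<\tau\left(\frac{1-9\epsilon}{|V^*|}+\frac{9\epsilon}{k}\right)\le\frac{\tau}{k}.$$

When $|V^*|=k$, the estimator strictly beats the oracle wherever the other sites lie. When more sites agree, it recovers at least the fraction $1-9\epsilon$ of the oracle's additional gain.

The next theorem makes the comparison on the realized data and gives consequences for inference.

**Theorem 2.** *Suppose that Assumption 1 holds and $r\ge C\epsilon^{-2}L\log(L/\epsilon)$.*

*(a) For any fixed $k$-set $V\subset V^*$, with probability at least $1-e^{-c\epsilon^2r/L}$,*
$$\|\hat\theta_0-\theta^*\|\le\|\bar X_V-\theta^*\|\qquad\text{and}\qquad\|w\|^2\le1/|V^*|.$$

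*(b) Let $\Sigma=\sigma^2I_d$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile. The expected fraction of coordinates $j$ for which $\hat\theta_{0,j}\pm z_{\alpha/2}\sigma\|w\|$ misses $\theta^*_j$ is at most $\alpha+2\epsilon$.*

By (a), the level $1-\alpha$ confidence ball of an oracle pooling $k$ sites can be recentred at $\hat\theta_0$, with the same radius, at a coverage loss of at most $e^{-c\epsilon^2r/L}$. On the same event, the intervals in (b) are no longer than the oracle intervals.

### 4.2 The critical dimension

**Theorem 3.** *(a) If $d\le m\log(L/m)/300$, then $R(d,L,k)>d/k$.*

*(b) For each $\nu>0$ there is a $C_\nu$ such that $R(d,L,k)=d/k$ whenever $k\ge(1/2+\nu)L$ and $d\ge C_\nu m\log(L/m)$.*

Since $m\log(L/m)\asymp\log\binom Lk$, the critical dimension for a clear majority has the order of the entropy of the unknown set. A bare majority is harder, because one misplaced site can decide which of two groups prevails. Put
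$$\lambda=\log L,\qquad \rho=d/L,\qquad D_*=\lambda+\sqrt{\lambda^2+2\rho\lambda},$$
so that $D_*^2=2\lambda(D_*+\rho)$.

**Theorem 4.** *Let $k=\lfloor L/2\rfloor+1$.*

*(a) As $L\to\infty$, uniformly in $d\ge1$,*
$$R(d,L,k)=(1+o(1))\{\rho+\max(\rho,D_*)\}.$$

*(b) For every $t>0$ and all sufficiently large $L$,*
$$R(d,L,k)=d/k\ \text{ if } d\ge(4+t)L\log L,\qquad R(d,L,k)>d/k\ \text{ if } d\le(4-t)L\log L .$$

**Remark 1.** Consider two groups of nearly equal size at distance $2\sqrt D$. Pooling both has risk about $\rho+D$, against about $2\rho$ for the oracle. The majority can be identified once $D>D_*$. Every separation is harmless or resolvable when $D_*<\rho$, which is the condition $d>4L\log L$. Theorem 4 shows that no other configuration is asymptotically harder.

## 5. Conclusion and Discussion

In sufficiently high dimension, knowing the prevailing set has no minimax value for estimating the prevailing model. This conclusion concerns the whole vector. It cannot hold for one prespecified coordinate, since the deviating sites may differ in that coordinate alone. Theorem 4 with $d=1$ then gives a risk of $(2+o(1))\log L$.

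The results are theoretical. The estimators enumerate subsets of sites, and the constants in Theorems 1 and 2 are not optimized. We have assumed Gaussian estimates with a common covariance. Unequal sample sizes and polynomial-time constructions remain open. For margins $2k-L$ larger than 2 but $o(L)$, Theorems 1 and 3(a) place the critical dimension only between $cL$ and $CL\log L$.

## Appendix A. Supporting Lemmas

All our estimators are translation equivariant, so in upper bounds we take $\theta^*=0$. Fix a $k$-set $V\subset V^*$ and write
$$Z_l=X_l-\theta_l,\qquad \zeta=\max_l\|Z_l\|,\qquad \delta=\min_{l\notin V}\|\theta_l\|.$$
By scaling, take $\|\Sigma\|=1$, so that $\tau=r$. We use the bound $\mathbf P(|\|Z_l\|^2-\tau|>2\sqrt{\tau x}+2x)\le2e^{-x}$ (Laurent and Massart, 2000). It gives $\mathbf E\zeta^{2p}\le2\tau^p$ for $p=1,\dots,4$ when $r\ge C\log L$.

Every $S\in\mathcal S$ meets $V$ and has diameter at most $4\zeta$. Hence
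$$\|X_l\|\le5\zeta\quad\text{and}\quad\|\theta_l\|\le6\zeta\qquad\text{for } l\in S\in\mathcal S.\tag{2}$$
In particular, $\mathcal S=\{V\}$ if $6\zeta<\delta$.

Write $w=\mathbf E_\pi u_S$ for a distribution $\pi$ on $\mathcal P$, and put
$$\Delta=1/k-\|w\|^2=\tfrac12\mathbf E_{\pi\otimes\pi}\|u_S-u_{S'}\|^2 .$$
If $V\in\mathcal P$, minimality of $w$ gives $\langle w,u_V\rangle\ge\|w\|^2$. If $\mathcal P$ has two members, $\|w\|$ is at most the norm of their midpoint. These facts give
$$V\in\mathcal P\ \Rightarrow\ \mathbf E_\pi\|u_S-u_V\|^2\le2\Delta,\qquad\quad |\mathcal P|\ge2\ \Rightarrow\ \Delta\ge\frac1{2k^2}.\tag{3}$$

### A.1 Validation and aggregation

Let $(o,M)$ be either $(\bar Z,m)$ or $(0,L)$.

**Lemma 1.** *There is an event $\mathcal E$ with $\mathbf P(\mathcal E^c)\le C\binom Lm^2e^{-c\epsilon^2r}$ on which $\zeta^2\le2\tau$, all $k$-subsets of $V^*$ belong to $\mathcal S$, and all $k$-sets satisfy*
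$$\|\bar X_S-\bar X_{S'}\|^2\ge(1-2\epsilon)\tau\|u_S-u_{S'}\|^2.\tag{4}$$
*For a $k$-set $S\ne V$, put $i=|S\cap V|$, $j=k-i$ and $a^2=\|u_S-u_V\|^2=2j/k^2$. The following hold on $\mathcal E$.*

*(i) Outside an event of probability at most $e^{-\epsilon^2ri/(64k)}$, the set $S$ does not defeat $V$, and either $V$ defeats $S$ or $\|\bar\theta_S\|^2\le3\epsilon\tau a^2$.*

*(ii) Outside a further event of probability at most $e^{-\epsilon^2r\min(i,j)/(64M)}$, either $V$ defeats $S$ or $\|\bar X_S-o\|^2\le\|\bar X_V-o\|^2+3\epsilon\tau a^2$.*

*Proof.* For a pair of $k$-sets, write $h=\bar X_S-\bar X_{S'}=b+\xi$, where $b=\mathbf Eh$. Put $a=\|u_S-u_{S'}\|$ and $Q=\|b\|^2+a^2\tau$. Let $\mathcal E$ be the event that $\zeta^2\le2\tau$ and, for all pairs,
$$|\|\xi\|^2-a^2\tau|\le\epsilon a^2\tau,\qquad|\langle\xi,b\rangle|\le\epsilon a\sqrt\tau\|b\|.$$
A union bound gives its probability. On $\mathcal E$,
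$$|\|h\|^2-Q|\le2\epsilon Q,\qquad\langle h,b\rangle\ge\|b\|^2-\epsilon Q/2 .$$
This proves (4). Pairs of sets differing in one site show that all squared distances between sites are at least $2(1-2\epsilon)\tau$, and those within $V^*$ are at most $2(1+2\epsilon)\tau$. This proves the claim about $\mathcal S$.

Now take $S'=V$ and $I=S\cap V$. Then
$$G(S,V)=\langle h,b\rangle+\langle h,\bar Z_S+\bar Z_V-2\bar Z_I\rangle.$$
The vector $u_S+u_V-2u_I$ is orthogonal to $u_S-u_V$ and has squared norm $a^2(1+2j/i)\le2a^2k/i$. Given $h$, the second term is therefore centred Gaussian with variance at most $2a^2(k/i)\|h\|^2$. Outside an event of the probability stated in (i), it is at least $-\epsilon a\sqrt\tau\|h\|/4\ge-\epsilon Q/3$. Hence
$$G(S,V)\ge\|b\|^2-\tfrac56\epsilon Q\ge\|b\|^2-\epsilon\|h\|^2 .$$
Since $G$ is antisymmetric, $S$ does not defeat $V$. If $V$ does not defeat $S$, then $\|b\|^2\le2\epsilon\|h\|^2$. Together with $\|h\|^2\le(1+2\epsilon)Q$, this gives $\|h\|^2\le\frac32a^2\tau$ and proves (i).

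For (ii), use
$$\|\bar X_S-o\|^2-\|\bar X_V-o\|^2=G(S,V)+2\langle h,\bar Z_I-o\rangle .$$
The vector $\bar Z_I-o$ is independent of $h$. Its covariance is $\frac{m+j}{iL}\Sigma$ or $\frac1i\Sigma$, and in both cases it is at most $\frac{2M}{ik}\Sigma$, because $j\le m$. The inner product thus exceeds $\epsilon a\sqrt\tau\|h\|/4$ with probability at most $e^{-\epsilon^2rij/(32kM)}$, and $ij/k\ge\min(i,j)/2$. Off this event, if $V$ does not defeat $S$, the right side is at most $\epsilon\|h\|^2+\epsilon a\sqrt\tau\|h\|/2\le3\epsilon\tau a^2$. ∎

**Lemma 2.** *If $r\ge C\epsilon^{-2}M\log L$, there is an event $\mathcal G$ with $\mathbf P(\mathcal G^c)\le e^{-c\epsilon^2r/M}$ on which $\zeta^2\le2\tau$, $V\in\mathcal P$, $\|w\|^2\le1/|V^*|$, and*
$$\mathbf E_\pi\|\bar\theta_S\|^2\le6\epsilon\tau\Delta,\qquad\|\hat\theta_0-o\|^2\le\|\bar X_V-o\|^2-(1-8\epsilon)\tau\Delta.\tag{5}$$

*Proof.* Arrange $V^*$ on a circle so that $V$ is an arc. Apply Lemma 1 to every $S$, with each of the at most $L$ arcs of length $k$ in the role of $V$. For a given arc and given $j$, there are $\binom kj\binom mj\le L^{2\min(i,j)}$ sets $S$. Also $i/k\ge\min(i,j)/(2m)$. A union bound gives the stated probability.

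On this event every arc is undefeated. The weight vectors of the arcs average to $u_{V^*}$, so $\|w\|^2\le1/|V^*|$. The first inequality in (5) follows from Lemma 1(i) and (3). For the second, apply Lemma 1(ii), (3) and (4) to the identity
$$\|\hat\theta_0-o\|^2=\mathbf E_\pi\|\bar X_S-o\|^2-\tfrac12\mathbf E_{\pi\otimes\pi}\|\bar X_S-\bar X_{S'}\|^2.\qquad∎$$

### A.2 The Stein correction

**Lemma 3.** *If $r\ge C\log L$, then*
$$\mathbf E\|Y_V\|^2\le\frac\tau k-\frac{\eta}{4k}\cdot\frac{\tau^2}{3\tau+\delta^2}.$$
*The same holds if $s^2$ in (1) is replaced by $\tau$.*

*Proof.* Put $U_l=X_l-\bar X_V$ and $\varphi_l=s^2/(s^2+\|U_l\|^2)$ for $l\notin V$. The variable $s$ is independent of $(\bar X_V,(X_l)_{l\notin V})$. Gaussian integration by parts in $\bar X_V$ (Stein, 1981) gives
$$\mathbf E\langle\bar X_V,\varphi_lU_l\rangle=-\frac1k\mathbf E\left[\varphi_l\left(\tau-\frac{2U_l^{\top}\Sigma U_l}{s^2+\|U_l\|^2}\right)\right]\le-\frac{\tau}{2k}\mathbf E\varphi_l .$$
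Since $\|\varphi_lU_l\|^2\le s^2\varphi_l$, we obtain
$$\mathbf E\|Y_V\|^2-\frac\tau k\le\sum_{l\notin V}\left(-\frac{\eta\tau}k\mathbf E\varphi_l+\eta^2m\,\mathbf E[s^2\varphi_l]\right).$$

Let $\varphi_l^0=\tau/(\tau+\|U_l\|^2)$. Since $\mathbf P(s^2\ge\tau)\ge1/2$, we have $\mathbf E\varphi_l\ge\frac12\mathbf E\varphi^0_l$. Since $\varphi_l\le\varphi_l^0(1+s^2/\tau)$ and $s\le2\zeta$, we have $\mathbf E[s^2\varphi_l]\le40\tau\,\mathbf E\varphi_l^0$. Our choice of $\eta$ ensures $40\eta m\le1/(4k)$. Finally, Jensen's inequality gives $\mathbf E\varphi^0_l\ge\tau/(3\tau+\|\theta_l\|^2)$. Keeping the term with the smallest $\|\theta_l\|$ proves the lemma. The same steps apply when $s^2=\tau$. ∎

### A.3 Cross-fitting over random subspaces

To reach the critical dimension, we compute weights on one subspace and apply them on its complement. Here $\Sigma=I_d$. Fix an integer $K\ge2$ and put $\kappa=1+4/K$. Let $\mathcal U$ be a finite family of probability vectors containing every $u_S$ with $|S|=k$, and write $\theta(u)=\sum_lu_l\theta_l$.

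A *rule* is a possibly randomized, translation invariant map from data to a distribution $\pi$ on $\mathcal U$, with mean $w$. Define its cost by
$$J=d\|w\|^2+\kappa\,\mathbf E_\pi\|\theta(u)\|^2 ,$$
and let $\mathcal N$ be the event that $\pi$ is not the point mass at $u_V$.

**Lemma 4.** *Given $K$ and $C_0$, there is a $c_0>0$ with the following property. Assume $\log(L|\mathcal U|)\le c_0d$. For $d'=d-\lfloor d/K\rfloor$ and $d'=d-\lceil d/K\rceil$, suppose that there is a rule for $d'$-dimensional data as follows. For every $k$-set $V$ and every configuration vanishing on $V$, there are an event $\mathcal G$ with $\mathbf P(\mathcal G^c)\le c_0L^{-10}$ and a variable $\Xi\ge0$ with $\mathbf E\Xi^4\le C_0d^4$ such that:*

*(a) on $\mathcal N$, both $\delta^2$ and $\mathbf E_\pi\|\theta(u)\|^2$ are at most $\Xi$;*

*(b) on $\mathcal G\cap\mathcal N$, $\pi$ is not a point mass at any $u_S$ with $|S|=k$;*

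*(c) $\mathbf E[\{J-d/k+d/(4k^2)\}\mathbf 1_{\mathcal G\cap\mathcal N}]\le0$.*

*Then $R(d,L,k)=d/k$.*

*Proof.* Use a uniformly random rotation to split $\mathbb R^d$ into $K$ orthogonal subspaces of nearly equal dimension. Let $P$ be the projection onto one of them, of rank $p$. Apply the rule to $(I-P)X$. If it returns a point mass at $u_S$ with $|S|=k$, estimate $P\theta^*$ by (1), computed from $PX$ with $s^2=p$ and $\eta=1/(20L^4)$. Otherwise use $\sum_lw_lPX_l$. It suffices to show that this estimate has risk at most $p/k$.

For a unit vector $v$ and a uniformly random projection $P'$ of rank $q$, the upper tail ($x>1$) and lower tail ($x<1$) of $\|P'v\|^2$ at $xq/d$ are at most $(xe^{1-x})^{q/2}$ (Dasgupta and Gupta, 2003). For small $c_0$, this has two consequences. First, the event
$$\mathcal H=\{\|P\theta(u)\|^2\le\kappa(p/d)\|(I-P)\theta(u)\|^2\text{ for all }u\in\mathcal U\}$$
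fails with probability at most $c_0L^{-10}$. Second, let $\Gamma\ge1$ be the largest ratio $\|v\|^2/\|(I-P)v\|^2$ over the nonzero vectors $\theta_l$ and $\theta(u)$, with $\Gamma=1$ if there are none. Then $\mathbf E\Gamma^4\le C$.

Condition on $P$, on $(I-P)X$ and on the randomization of the rule. The noise in $PX$ remains standard Gaussian. On $\mathcal N^c$, Lemma 3 bounds the conditional risk by $p/k-g$, where
$$g=\frac{\eta}{4k}\cdot\frac{p^2}{3p+\delta^2}\ge\frac{c_K\,d^2}{L^5(d+\delta^2)}$$
and $\delta$ refers to the original configuration. On $\mathcal H\cap\mathcal G\cap\mathcal N$, the conditional risk is at most $(p/d)J$. By (c), applied for each $P$, its average over this event is at most $p/k-p/(4k^2)\le p/k-g$.

Let $\mathcal B$ be the remaining event, so that $\mathcal B\subset\mathcal N$ and $\mathbf P(\mathcal B)\le2c_0L^{-10}$. By (a), on $\mathcal B$ the conditional risk is at most $C(d+\Gamma\Xi)$, and $\delta^2\le\Gamma\Xi$. By Cauchy–Schwarz, its contribution is at most
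$$\frac{C\,\mathbf E[(d+\Gamma\Xi)^2\mathbf 1_{\mathcal B}]}{d+\delta^2}\le\frac{C\sqrt{(1+C_0)c_0}\;d^2}{L^5(d+\delta^2)}.$$
This is less than $g$ when $c_0$ is small. ∎

### A.4 Two candidates and a vote

Let $k=\lfloor L/2\rfloor+1$ and $d\le C_1L\lambda$. Fix $0<\gamma\le1/35$ and let $L$ be large. Here and in Sections B.5 and B.6, constants may depend on $C_1$ and $\gamma$. The data have dimension $d'\le d$ and identity covariance, while $\rho$ and $D_*$ are always computed from $d$. Note that $2\lambda\le D_*\le C\lambda$.

Take independent standard Gaussian vectors $Z^0_l$, and form
$$X_l'=X_l+Z^0_l/\sqrt\gamma,\qquad X_l''=X_l-\sqrt\gamma\,Z^0_l.$$
These two data sets are independent (see Rasines and Young, 2023). For sets of size at least $\gamma k$, define
$$q(A,B)=\|\bar\theta_A-\bar\theta_B\|^2,\qquad\hat q(A,B)=\|\bar X'_A-\bar X'_B\|^2-(1+1/\gamma)d'\|u_A-u_B\|^2,$$
and let $T(A)=\max\{\hat q(A,A'):A'\subset A,\ |A'|\ge\gamma k\}$.

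Put $n=\lfloor(1-\gamma)k\rfloor$. Let $A$ minimize $T$ over $n$-sets, and let $B$ minimize it over $n$-sets disjoint from $A$. Write
$$D=q(A,B)/4,\qquad\hat D=\hat q(A,B)/4,\qquad\rho'=\frac{(1+\gamma)d'}{2n}\le(1+3\gamma)\rho.$$
With $\chi_l=\mathbf 1_A(l)-\mathbf 1_B(l)$, give site $l$ the score
$$\langle X_l''-\bar X''_{A\cup B},\ \bar X_A''-\bar X_B''\rangle-2\chi_l\rho'.$$
The *winner* is $A$ if more than half of the scores are positive, and $B$ otherwise.

**Lemma 5.** *There is an $X'$-measurable $\omega\ge0$ with $\mathbf E\omega^4\le C\lambda^3$ such that the event $\Omega=\{\omega\le C\lambda^{3/4}\}$ has probability at least $1-e^{-L}$ and the following hold.*

*(i) For all pairs of sets of size at least $\gamma k$, $|\hat q-q|\le\lambda^{-1/4}q+\omega$.*

*(ii) One of $A$ and $B$, called the good set, has a mean parameter of squared norm at most $4\omega$.*

*(iii) On $\Omega\cap\{D\ge D_*\}$, the probability given $X'$ that the good set loses is at most $2L^{1-(1-5\gamma)D/D_*}$.*

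*Proof.* Let $Z'$ be the standardized $L\times d'$ noise matrix of $X'$, and let $\Pi$ project onto the span of the $\theta_l$. Expand $\hat q$, use $\|u_A-u_B\|^2\le2/(\gamma k)$, and bound the cross term by the arithmetic–geometric mean inequality. This gives (i) with
$$\omega=\frac{2(1+1/\gamma)\lambda^{1/4}}{\gamma k}\left(\|Z'Z'^{\top}-d'I\|+\|Z'\Pi\|^2\right).$$
The bracket exceeds $C\{\sqrt{d'(L+x)}+L+x\}$ with probability at most $4e^{-x}$ (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). The bounds on $\omega$ follow.

By (i), every $n$-subset of $V$ has $T\le\omega$, so $T(A)\le\omega$. If $|A\cap V|\ge\gamma k$, apply (i) to $(A,A\cap V)$ to get $\|\bar\theta_A\|^2\le4\omega$. Otherwise $|V\setminus A|\ge n$. Then $T(B)\le\omega$ and $|B\cap V|\ge3n-L\ge\gamma k$, and the same argument applies to $B$. This proves (ii).

For (iii), condition on $X'$ and suppose that $A$ is good. The other case follows by reversing signs. Write $W=\bar X_A''-\bar X_B''=2b+\xi$, where $2b=\mathbf EW$, so that $\|b\|^2=D$ and $\mathbf E\|\xi\|^2=4\rho'$. For $l\in V$, Gaussian regression gives
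$$X_l''-\bar X''_{A\cup B}=b-\bar\theta_A+\chi_l\xi/2+e_l,$$
where $e_l$ is centred, independent of $\xi$, and has covariance at most $(1+\gamma)(1+1/n)I$.

Outside an event of probability at most $6e^{-c\sqrt LD}$, each of $|\langle\xi,b\rangle|$, $|\langle\xi,\bar\theta_A\rangle|$ and $|\|\xi\|^2-4\rho'|$ is at most $L^{-1/4}D$. Also $\|\bar\theta_A\|^2=o(D)$. The score of $l\in V$ is then $(2+o(1))D+\langle e_l,W\rangle$, and $\|W\|^2=(4+o(1))(D+\rho')$. Given $\xi$, this score is nonpositive with probability at most
$$\exp\left\{-(1-5\gamma)\frac{D^2}{2(D+\rho)}\right\}\le L^{-(1-5\gamma)D/D_*}.$$
The last step uses $D/(D+\rho)\ge D_*/(D_*+\rho)=2\lambda/D_*$. If all sites in $V$ have positive scores, $A$ wins. A union bound completes the proof. ∎

### A.5 A reduction for lower bounds

**Lemma 6.** *Let $\Sigma=I_d$. For any prior with finite second moments on configurations satisfying Assumption 1, and with $\psi=\theta^*-\bar\theta$,*
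$$R(d,L,k)\ge d/L+\mathbf E\|\psi\|^2-\mathbf E\|\mathbf E[\psi\mid X]\|^2 .$$

*Proof.* Replace $\theta_l$ by $\theta_l-\bar\theta+\beta$, where $\beta\sim N(0,vI_d)$ is independent. The target becomes $\beta+\psi$. The pair $(\beta,\bar X)$ is independent of $(\psi,(X_l-\bar X)_l)$, so the two Bayes risks add. The first tends to $d/L$ as $v\to\infty$. The joint law of $\psi$ and the centred data is unchanged, so the second is at least the Bayes risk of $\psi$ given all of the original $X$. ∎

## Appendix B. Proofs of the Theorems

### B.1 Proof of Theorem 1

Use Lemma 2 with $(o,M)=(\bar Z,m)$. Put $\Delta_0=1/k-1/|V^*|$ and
$$\Psi=\|\hat\theta-\bar Z\|^2-\|Y_V-\bar Z\|^2+(1-9\epsilon)\tau\Delta_0 .$$
By equivariance, $\hat\theta-\bar Z$ and $Y_V-\bar Z$ are functions of $(Z_l-\bar Z)_l$, and so are independent of $\bar Z$. Therefore
$$\mathbf E\|\hat\theta\|^2=\mathbf E\|Y_V\|^2-(1-9\epsilon)\tau\Delta_0+\mathbf E\Psi.\tag{6}$$

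On $\mathcal G$ we have $V\in\mathcal P$ and $\Delta_0\le\Delta$. If $\mathcal P=\{V\}$, then $\Psi=0$. Otherwise $\hat\theta=\hat\theta_0$. Since $\|Y_V-\bar X_V\|\le\eta m\zeta$, (3) gives
$$\|\bar X_V-\bar Z\|^2-\|Y_V-\bar Z\|^2\le4\eta m\zeta^2\le8\eta m\tau\le\epsilon\tau\Delta .$$
With (5), this shows that $\Psi\le0$ on $\mathcal G$.

If $6\zeta<\delta$, then $V^*=V$ and $\mathcal S=\{V\}$, so again $\Psi=0$. In all cases, (2) gives $\Psi\le49\zeta^2+\tau$. Consequently
$$\mathbf E\Psi\le\mathbf E\left[(49\zeta^2+\tau)\frac{3\tau+36\zeta^2}{3\tau+\delta^2}\mathbf 1_{\mathcal G^c}\right]\le\frac{C\tau^2\,\mathbf P(\mathcal G^c)^{1/2}}{3\tau+\delta^2}.$$
The assumption on $r$ makes $C\,\mathbf P(\mathcal G^c)^{1/2}<\eta/(4k)$. Lemma 3 and (6) now give the strict inequality. ∎

### B.2 Proof of Theorem 2

Part (a) is Lemma 2 with $(o,M)=(0,L)$.

For (b), take $\sigma=1$. Taylor's theorem gives $\mathbf P(|N(b,1)|>z_{\alpha/2})\le\alpha+b^2/4$. For a fixed probability vector $w$, the expected fraction of misses is thus at most
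$$\alpha+\frac{\|\sum_lw_l\theta_l\|^2}{4d\|w\|^2}.\tag{7}$$
The $d$ columns of the data are independent, and the sets $\{x\in\mathbb R^L:|w^\top x|>z_{\alpha/2}\|w\|\}$ form a class of VC dimension $O(L)$. By symmetrization and the VC entropy bound (Vershynin, 2018, Section 8.3), the expected supremum over $w$ of the difference between the realized and expected fractions is at most $C\sqrt{L/d}$.

On $\mathcal G$, the value of (7) at the selected $w$ is at most $\alpha+3\epsilon/2$. This follows from (5) and $\Delta\le1/L\le\|w\|^2$. Finally, $C\sqrt{L/d}+\mathbf P(\mathcal G^c)\le\epsilon/2$ by the assumption on $r=d$. ∎

### B.3 Proof of Theorem 3

**Part (a).** Let $A$ be a uniform $m$-set and let $\vartheta$ be independent and uniform on $\{\pm2/\sqrt m\}^d$. Set $\theta_l=(\mathbf 1_A(l)-m/L)\vartheta$. Then $\psi=-m\vartheta/L$ and $\|\psi\|^2=4md/L^2$.

Let $(A',\vartheta')$ be an independent copy, and put $H=|A\cap A'|-m^2/L$ and $O=\langle\vartheta,\vartheta'\rangle$. Let $F$ be the prior average of $\vartheta$ times the likelihood ratio against pure noise, and let $\mathbf E_0$ denote expectation under pure noise. Since $\mathbf EO=0$ and $\mathbf Ee^{HO}\ge1$,
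$$\mathbf E_0\|F\|^2=\mathbf E[O(e^{HO}-1)]\le\|\vartheta\|^2(\mathbf Ee^{2HO}-1)^{1/2}.$$
It follows that
$$\mathbf E\|\mathbf E[\vartheta\mid X]\|^2\le\|\vartheta\|\,\mathbf E_0\|F\|\le\|\vartheta\|^2(\mathbf Ee^{2HO}-1)^{1/4}.$$

A centred Bernoulli variable with parameter $p<1/2$ is sub-Gaussian with variance proxy
$$\frac{1-2p}{2\log\{(1-p)/p\}}\le\frac1{2\log(1/p)}$$
(Kearns and Saul, 1998; Berend and Kontorovich, 2013). Hypergeometric moment generating functions are bounded by binomial ones (Hoeffding, 1963), so $H$ has variance proxy $m/\{2\log(L/m)\}$. Therefore
$$\mathbf Ee^{2HO}\le\mathbf Ee^{32dH^2/m^2}\le\left(1-\frac{32d}{m\log(L/m)}\right)^{-1/2}\le\frac{17}{16}.$$
Lemma 6 gives $R\ge d/L+2md/L^2>d/L+md/(kL)=d/k$.

**Part (b).** Apply Lemma 4 with $K=2$, so that $\kappa=3$. Take Steps 1–3 with $\epsilon=1/40$ as the rule. By (2), condition (a) holds with $\Xi=36\zeta^2$.

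Let $\mathcal G$ be the event that $\mathcal E$ and the conclusion of Lemma 1(i) hold for every $S$. All overlaps satisfy $i\ge2\nu L$, so $\mathbf P(\mathcal G^c)\le C\binom Lm^2e^{-c\nu d}$. For large $C_\nu$, this probability and $|\mathcal U|=\binom Lm$ meet the requirements of Lemma 4. On $\mathcal G\cap\mathcal N$ we have $V\in\mathcal P$ and $|\mathcal P|\ge2$. Then (3) gives condition (b), and
$$J\le d/k-d\Delta+18\epsilon d\Delta\le d/k-d/(4k^2),$$
which gives (c). ∎

### B.4 Proof of Theorem 4(a): lower bound

If $d\ge4L\lambda$, then $D_*\le\rho$, and $R\ge d/k$ suffices. Assume $d<4L\lambda$, fix $t\in(0,1)$, and put $D=(1-t)D_*$.

**The prior.** If $d<L$, let $\vartheta$ be a fixed vector with $\|\vartheta\|^2=D$, and put $\mu^2=D$. If $d\ge L$, let $\vartheta\sim N(0,(D/d)I)$, and put $\mu^2=D^2/(D+\rho)$. In both cases $\mu^2\le(2-t)\lambda$ for large $L$.

Fix a set $T$ of $N=L/\lambda+O(1)$ sites, with $L-N$ even. Give the other sites fixed labels $y_l=\pm1$ summing to zero. Draw a uniform sign $\varsigma$, and draw the labels in $T$ uniformly subject to $\sum_{l\in T}y_l=\varsigma(2k-L)$. Set $\theta_l=y_l\vartheta$. Then $\theta^*=\varsigma\vartheta$ and $\psi=(1-O(1/L))\varsigma\vartheta$.

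**The sign cannot be tested.** Let $p_y$ be the density of $X$ given $y$. Let $P_a$ be the average of $p_y$ over labellings with $a$ positive labels in $T$. We claim that
$$\mathrm{TV}(P_a,P_{a+1})\to0\qquad\text{for }|a-N/2|\le2.\tag{8}$$

Let $\mathcal L_l$ be the likelihood ratio for flipping label $l$, relative to $p_y$. We first show that under $p_y$, with probability $1-O(L^{-2})$,
$$\log\mathcal L_l=-2\mu g_l-2\mu^2+o(1)\quad\text{uniformly in }l,\tag{9}$$
where the $g_l$ are independent standard normal variables.

For fixed $\vartheta$, (9) is exact. In the Gaussian case, put $W=\sum_ly_lX_l$ and $v=D/(d+LD)$. As a function of $y$, the density $p_y$ is proportional to $e^{v\|W\|^2/2}$. The residuals $y_lX_l-W/L$ are independent of $W$, so we may write
$$\log\mathcal L_l=-2v\{\|W\|(g_l-\bar g)+\|W\|^2/L-\|X_l\|^2\}.$$
With the required probability, $\|W\|^2$ and all the $\|X_l\|^2$ are within a factor $1+O(\sqrt{\lambda/d})$ of their means, $\max_l|g_l|=O(\sqrt\lambda)$, and $\bar g=O(\sqrt{\lambda/L})$. The means satisfy
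$$v^2\mathbf E\|W\|^2=\mu^2,\qquad v\,\mathbf E\|W\|^2/L=D,\qquad v\,\mathbf E\|X_l\|^2=D-\mu^2+O(\lambda/L).$$
Since $d\ge L$ and $D=O(\lambda)$, (9) follows.

Let $Q=\sum\min(p_y,p_{y'})$, where the sum is over pairs that differ in one label and have $a$ and $a+1$ positive labels in $T$. Grouping by the first member gives
$$Q=\sum_yp_yF_y,\qquad F_y=\sum_{l\in T:\,y_l=-1}\min(1,\mathcal L_l).$$
By (9), with probability $1-O(L^{-2})$, $F_y$ equals $1+o(1)$ times a sum of independent $[0,1]$ variables. That sum has mean at least $(N/2-3)\mathbf P(g_1\le-\mu)\to\infty$, and its variance is at most its mean. As $F_y\le L$, it follows that $\mathbf E_y|F_y/\mathbf E_yF_y-1|\to0$.

By symmetry, $\mathbf E_yF_y$ does not depend on $y$. Hence $\mathrm{TV}(P_a,Q/\!\int\! Q)\to0$. Grouping by the second member gives the same conclusion for $P_{a+1}$, which proves (8). Since $2k-L\le2$, we obtain $\mathbf E|\mathbf E[\varsigma\mid X]|\to0$.

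**The Bayes risk.** Let $\hat\vartheta$ be the posterior mean of $\vartheta$ given the data outside $T$, and let $\tilde\vartheta=\mathbf E[\vartheta\mid X,y]$. Comparing posterior variances gives
$$\mathbf E\|\tilde\vartheta-\hat\vartheta\|^2\le\frac{dN}{L(L-N)}=O(1).$$
Moreover,
$$\mathbf E[\varsigma\vartheta\mid X]=\mathbf E[\varsigma\mid X]\,\hat\vartheta+\mathbf E[\varsigma(\tilde\vartheta-\hat\vartheta)\mid X].$$
Since $\mathbf E\|\hat\vartheta\|^4=O(\lambda^2)$, Cauchy–Schwarz gives $\mathbf E\|\mathbf E[\psi\mid X]\|^2=o(\lambda)$. Lemma 6 yields $R\ge\rho+(1-t)D_*-o(\lambda)$. Let $t\downarrow0$. ∎

### B.5 Proof of Theorem 4(a): upper bound

Choose $C_1$ so that Theorem 1, with $\epsilon=1/20$, covers $d\ge C_1L\lambda$. For smaller $d$, use Section A.4 with $d'=d$. Report $\bar X''_{A\cup B}$ if $\hat D\le(1+8\gamma)D_*$, and otherwise report the mean of $X''$ over the winner.

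Condition on $X'$ and assume $\Omega$. In the first case, Lemma 5(i) and (ii) bound the risk by $\rho'+(1+9\gamma)D_*$. In the second case $D\ge(1+7\gamma)D_*$. Since $(1-5\gamma)(1+7\gamma)\ge1+\gamma$, the good set loses with probability at most
$$f=2L^{-\gamma D/(2D_*)}.\tag{10}$$
By Cauchy–Schwarz, the risk is then at most $2\rho'+4\omega+CD\sqrt f=2\rho'+o(\lambda)$.

To handle $\Omega^c$, project the estimate onto the ball of radius $L^2$ around the mean of a $k$-set of smallest diameter. By (2), this ball contains $\theta^*$ except with probability at most $e^{-L}$, and the loss is always at most $(L^2+5\zeta)^2$. The exceptional events contribute $o(1)$. Thus
$$R\le(1+9\gamma)\{\rho+\max(\rho,D_*)\}+o(\lambda).$$
Let $\gamma\downarrow0$. ∎

### B.6 Proof of Theorem 4(b)

The ratio $D_*/\rho$ is strictly decreasing in $\rho/\lambda$ and equals 1 at $\rho/\lambda=4$. The strict inequality below the threshold therefore follows from part (a).

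By Theorem 1, it remains to prove equality when $(4+t)L\lambda\le d\le C_1L\lambda$. In this range, $D_*\le(1-t')\rho$ for some $t'>0$ depending only on $t$. We apply Lemma 4, with $K$ large and $\gamma$ small depending on $t$.

**The rule.** Carry out the construction of Section A.4, and compute $\mathcal S$ from $X'$. If $\mathcal S=\{S\}$, return $u_S$. Otherwise let $A^+$ be the winner and $A^-$ the loser, and distinguish three cases.

1. If $\hat D\le(1+8\gamma)D_*$, return $u_{A\cup B}$.
2. If $(1+8\gamma)D_*<\hat D\le30D_*$, return $0.99\,u_{A^+}+0.01\,u_{A^-}$.
3. If $\hat D>30D_*$, let $\mathcal P$ consist of the $S\in\mathcal S$ that satisfy $\hat q(S,A^+)\le\lambda/10$ and are not defeated by any $S'\in\mathcal S$ with $|S\cap S'|\ge k/2$. Defeats are computed from $X'$ with tolerance $\epsilon=\gamma/100$. If no set qualifies, take $\mathcal P=\mathcal S$. Return the distribution $\pi$ associated with Step 3.

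The family $\mathcal U$ of vectors used satisfies $\log|\mathcal U|=O(L)=o(d)$. On $\mathcal N$ we have $\mathcal S\ne\{V\}$. By (2) and Lemma 5(i) and (ii), condition (a) of Lemma 4 holds with $\Xi=36\zeta'^2+C(\lambda+\omega)$, where $\zeta'$ is the largest noise norm in $X'$.

**The good event.** Let $\mathcal G$ be the event that all of the following hold:

- $\Omega$ occurs;
- $\mathcal E$ and the conclusion of Lemma 1(i) hold for $X'$ and all $S$ with $|S\cap V|\ge k/2$;
- if case 3 occurs, the good set wins.

In case 3, $\Omega$ implies $D\ge29D_*$. Lemmas 1 and 5 therefore give $\mathbf P(\mathcal G^c)\le L^{-20}$ for large $L$. The intersections of $\mathcal G$ with cases 1 and 2 are $X'$-measurable, so there we may average the cost over $X''$.

**Case 1.** On $\mathcal G$,
$$J\le\frac d{2n}+\kappa(1+9\gamma)D_*\le(2-t'/2)\rho .$$

**Case 2.** On $\mathcal G$ we have $D\le31\rho$. If the good set wins, then
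$$J\le0.9802\,\frac dn+\kappa\{0.0004D+o(\lambda)\}\le1.98\rho.$$
It loses with probability $o(1)$ by (10), and then $J=O(\rho)$. The expected cost given $X'$ is thus at most $1.99\rho$.

In both cases the bound is below $d/k-d/(4k^2)=(2-o(1))\rho$, and the returned vector is not the weight vector of a $k$-set.

**Case 3.** On $\mathcal G$ we have $\|\bar\theta_{A^+}\|^2=o(\lambda)$, so $V\in\mathcal P$. We claim that every $S\in\mathcal P$ satisfies
$$\|\bar\theta_S\|^2\le0.04\,d\,\|u_S-u_V\|^2 .$$
If $|S\cap V|\ge k/2$, this is Lemma 1(i), because the noise covariance of $X'$ has trace at most $(1+1/\gamma)d$. Otherwise $\|u_S-u_V\|^2>1/k$, and Lemma 5(i) gives $\|\bar\theta_S\|^2\le\lambda/9\le0.04\,d/k$.

On $\mathcal N$ we also have $|\mathcal P|\ge2$. By (3), $\pi$ is not a point mass, and
$$J\le d/k-(1-0.08\kappa)d\Delta\le d/k-d/(4k^2).$$

The three cases establish conditions (b) and (c) of Lemma 4. Hence $R(d,L,k)=d/k$. ∎
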